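# Optimality of the Myopic Policy for Reset Bandits with Random Monotone Convex Evolution

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study restless bandits with $n$ independent, stochastically identical arms whose states lie in $[0,1]$. A played arm earns its state $s$ and is reset to $1$ with probability $p(s)$, and to $0$ otherwise, where $p$ is affine with slope $\gamma\ge0$. Every arm then makes a random, observed move, which we assume to be stochastically increasing and convex. Let $\tau(s)$ be the mean state after the move and $b$ the Lipschitz constant of $\tau$. We prove that the myopic policy is optimal, for every horizon and any number of plays per slot, if $b+\gamma(\tau(0)+1-\tau(1))\le1$. The same inequality is necessary for optimality to hold at every speed of evolution. It holds whenever $\tau$ is affine, however large the noise. As a consequence, consider identical, positively correlated two-state channels that are revealed exactly when selected. Myopic selection remains optimal when every channel is also monitored by a noisy sensor, with an arbitrary noise law common to the channels.**

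## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among several stochastic processes, or arms, and must weigh present reward against the effect of a choice on the future. When unplayed arms are frozen, the discounted problem is solved by the Gittins index [2]. Whittle [3] introduced *restless* bandits, in which unplayed arms also move. These are PSPACE-hard [4]. Research has therefore turned to approximation algorithms [5] and to classes in which a simple rule is exactly optimal; see [6] for a survey.

The simplest rule is the *myopic* policy, which plays the arms of highest immediate reward. For identical, positively correlated two-state Markov channels, it was proved optimal for two channels in [7], for any number of channels in [8], and for multiple plays in [9]. Later work treats reset processes [10], sensing errors on the selected channels [11], [12], and multi-state channels [13], under further conditions.

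Our starting point is the work of Mansourifard, Javidi and Krishnamachari [1], who replaced the channel by an abstract arm with a real state. In their model a played arm jumps to one end of an interval, and an unplayed arm moves by a deterministic affine contraction. They stated a sufficient condition for optimality of the myopic policy and asked about non-affine evolution.

In [1] and [7]–[13], nothing unexpected ever happens to the state of an unplayed arm. The proofs for general $n$ in [1], [8], [9], [12], [13] rely on this. Unplayed arms keep their order, so the myopic policy runs through a list, and the value of a list is affine in each state. This structure disappears once the player receives news about the other arms. Arms then overtake each other, and the value is no longer affine. In the channel problem, it might then pay to probe an uncertain channel and leave a promising one to the sensors.

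In this work we let all arms move at random, and obtain the following results.

- For stochastically increasing and convex moves, one inequality on the *mean* of the move makes the myopic policy optimal, with any number of plays (Theorem 1). This covers channels with side information (Corollary 1) and a class of non-affine evolutions.
- In the convention of [1], one arm is played and that arm skips the move. There the conclusion holds under a somewhat stronger inequality, which every affine mean satisfies (Theorem 2).
- The inequality of Theorem 1 is necessary if optimality is required at every speed of evolution (Theorem 3). Convexity cannot be removed from Theorem 1 (Proposition 1).

We prove Theorem 1 by finding a class of functions that the dynamic programming operators preserve. This general method is standard in queueing control [14], and stochastic convexity is due to Shaked and Shanthikumar [15]. Our Lemma 2 plays the role of the coupling bound in [8, Lemma 3], which says that a misplaced probe costs at most one unit. The new ingredient is inequality V3 below, which is preserved both by random moves and by optimal play.

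Section II gives the model and Section III the dynamic program. Section IV proves optimality, Section V examines the necessity of the conditions, and Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ arms and slots $t=1,\dots,T$. The state vector $\bar s(t)\in[0,1]^n$ is observed. We are given integers $m_t\in\{0,\dots,n\}$, Markov kernels $P_t$ on $[0,1]$, and a function

$$p(s)=p_0+\gamma s,\qquad 0\le p_0\le p_1:=p_0+\gamma\le1 .$$

Slot $t$ has three steps.

- *Play.* The player selects a set $A_t$ of $m_t$ arms and earns the sum of their states.
- *Jump.* Independently, each selected arm jumps from its state $s$ to $1$ with probability $p(s)$, and to $0$ otherwise.
- *Move.* Independently, each of the $n$ arms makes one transition according to $P_t$.

For a discount factor $\beta\in[0,1]$, the problem is

$$\max_\pi\;E^\pi\Big[\sum_{t=1}^T\beta^{t-1}\sum_{i\in A_t}s_i(t)\Big].\tag{1}$$

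Any bounded state interval and any increasing affine reward reduce to this form by rescaling. The played arms take part in the move, as a sensed Markov channel does. The convention of [1], in which they do not, is treated in Theorem 2.

## III. Optimal Policy and the Myopic Policy

For a function $F$ on $[0,1]^n$, let $\Delta_iF=F|_{s_i=1}-F|_{s_i=0}$ and

$$J_iF=F|_{s_i=0}+p(s_i)\Delta_iF,\qquad H_iF=s_i+J_iF .$$

Thus $H_iF$ is the value of playing arm $i$ and then receiving $F$. It is affine in $s_i$, with slope $1+\gamma\Delta_iF$.

Operators belonging to different arms commute. We write $J_A$ and $H_A$ for their products over a set $A$, so that $H_AF=\sum_{i\in A}s_i+J_AF$. Let $\bar P$ apply the kernel $P$ independently to every coordinate, and put

$$M_mF=\max_{|A|=m}H_AF .$$

The value functions of (1) satisfy

$$V_{T+1}=0,\qquad V_t=M_{m_t}\big(\beta\bar P_tV_{t+1}\big).\tag{2}$$

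A policy that always attains the maximum in (2) is optimal. The myopic policy selects $m_t$ arms of highest state, with ties broken arbitrarily.

## IV. Optimality of Myopic Policy

For a kernel $P$, write $Pf(s)=\int f(s')P(s,ds')$ and define

$$\tau(s)=\int s'P(s,ds'),\qquad b=\sup_{y<x}\frac{\tau(x)-\tau(y)}{x-y},\qquad \delta=\tau(0)+1-\tau(1).$$

The number $\delta$ is the total mean inward displacement of the two reset states. We use three conditions.

**C1 (monotonicity):** $Pf$ is continuous and nondecreasing whenever $f$ is.

**C2 (convexity):** $Pf$ is convex whenever $f$ is continuous, nondecreasing and convex.

**C3 (contraction):** $b+\gamma\delta\le1$.

If $\tau$ is affine and nondecreasing, then $\delta=1-b$ and C3 holds automatically. For example, a random nondecreasing affine map of $[0,1]$ into itself satisfies C1–C3. A non-affine example is the deterministic map $\tau(s)=(1+s+s^2)/4$, which satisfies them when $\gamma\le1/2$.

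**Theorem 1:** *If every $P_t$ satisfies C1–C3, then the myopic policy is optimal for (1), for all $n$, $T$, $\beta$, $(m_t)$ and initial states.*

Rewards are bounded and the myopic policy does not depend on $T$. Under the same conditions it is therefore optimal for the infinite-horizon discounted and average criteria as well.

*Proof:* We use backward induction. Write points of $[0,1]^n$ as $(x,z,w)$, where $w=(s_3,\dots,s_n)$. For $F$ convex in $s_i$, let $N_iF$ be its left derivative in $s_i$ at $s_i=1$. We abbreviate $\Delta=\Delta_1$ and $N=N_1$, and regard $\Delta F$ and $NF$ as functions of $(z,w)$.

Let $\mathcal V$ be the set of symmetric Lipschitz functions $F$ with the following properties.

**V1:** $F$ is nondecreasing and convex in each coordinate.

**V2:** $F$ is submodular. That is, its increments in one coordinate are nonincreasing in every other coordinate.

**V3:** For all $(z,w)$,
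$$p_1NF(z,w)+(1-p_1)NF(0,w)\le1+\gamma\Delta F(z,w).$$

By V2, both $NF$ and $\Delta F$ are nonincreasing. Hence V3 and symmetry give

$$N_iF\le1+\gamma\Delta_iF\qquad\text{for every }i.\tag{3}$$

Each $H_i$ preserves V1 and V2. Indeed, its slope $1+\gamma\Delta_iF$ in $s_i$ is positive and nonincreasing in the other coordinates. For fixed $s_i$, it is a constant plus an average of two sections of $F$.

Lemma 1 shows that the myopic choice is best against any $F\in\mathcal V$. Lemma 2 bounds the worth of one extra play. Lemmas 3 and 4 show that both operations in (2) preserve $\mathcal V$.

**Lemma 1:** *If $F\in\mathcal V$, then every set of $m$ highest arms attains the maximum in $M_mF$.*

*Proof:* Fix $w$ and let $\Lambda(x,y)=H_1F(x,y,w)-H_2F(x,y,w)$. By symmetry, $\Lambda(x,y)=-\Lambda(y,x)$. The first term is affine in $x$ and the second is convex in $x$, so $\Lambda$ is concave in $x$.

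The left derivative of $\Lambda(\cdot,1)$ at $1$ is

$$1+\gamma\Delta F(1,w)-p_1NF(1,w)-(1-p_1)NF(0,w),$$

which is nonnegative by V3. Concavity gives $\Lambda(y,1)\le\Lambda(1,1)=0$, that is, $\Lambda(1,y)\ge0$. Since $\Lambda(y,y)=0$, concavity again gives $\Lambda(x,y)\ge0$ for $y\le x\le1$.

Thus $H_iF\ge H_jF$ whenever $s_i\ge s_j$. Applying $H_B$ preserves this inequality if $i,j\notin B$. Any set of $m$ arms can be turned into a given set of $m$ highest arms by such exchanges. ■

**Lemma 2:** *Let $F\in\mathcal V$, $G=H_BF$ and $j\notin B$. Then*

$$H_jG-G\le1-(1-p_1)\Delta_jG.\tag{4}$$

*Proof:* The function $H_jF-F$ is concave in $s_j$. By (3), its left derivative at $s_j=1$ is nonnegative. It is therefore at most its value at $s_j=1$, which is $1-(1-p_1)\Delta_jF$. Applying $J_B$ gives (4). ■

**Lemma 3:** *If $F\in\mathcal V$ and $P$ satisfies C1–C3, then $\beta\bar PF\in\mathcal V$.*

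*Proof:* Let $G=\bar PF$, which is symmetric. By C1 and C2, applying $P$ to one coordinate preserves V1. It also preserves V2: for $y<y'$, the function $x\mapsto F(x,y,w)-F(x,y',w)$ is nondecreasing, and remains so after $P$ is applied to $x$. So $G$ satisfies V1 and V2.

Let $f$ be nondecreasing and convex on $[0,1]$, with left derivative at most $\nu$ at $1$. Then $h(s)=\nu s-f(s)$ is nondecreasing. Hence $Ph$ is nondecreasing, $Ph(1)\le h(1)$ and $Ph(0)\ge h(0)$. These three facts give

$$(Pf)'(1)\le b\nu,\qquad Pf(1)\ge f(1)-(1-\tau(1))\nu,\qquad Pf(0)\le f(0)+\tau(0)\nu.\tag{5}$$

Let $(Z,W)$ be the result of moving $(z,w)$, and set

$$\nu_1=E\,NF(Z,W),\qquad\nu_0=E\,NF(0,W),\qquad\bar\nu=p_1\nu_1+(1-p_1)\nu_0 .$$

Then $\nu_1\le\bar\nu$ by V2, and $\bar\nu\le1+\gamma E\Delta F(Z,W)$ by V3. Apply (5) to the first coordinate and use that $NF$ is nonincreasing. This gives

$$NG(z,w)\le b\nu_1,\qquad NG(0,w)\le b\nu_0,\qquad\Delta G(z,w)\ge E\Delta F(Z,W)-\delta\nu_1 .$$

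In particular, $G$ is Lipschitz. By C3,

$$p_1NG(z,w)+(1-p_1)NG(0,w)-\gamma\Delta G(z,w)\le(b+\gamma\delta)\bar\nu-\gamma E\Delta F(Z,W)\le1 .$$

So $G\in\mathcal V$. Multiplication by $\beta\in[0,1]$ preserves V1–V3. ■

**Lemma 4:** *If $F\in\mathcal V$ and $0\le m\le n$, then $U=M_mF\in\mathcal V$.*

*Proof:* The case $m=0$ is trivial. The function $U$ is symmetric. As a finite maximum of the functions $H_AF$, it is Lipschitz and satisfies V1.

*Property V2.* Fix $w$ and a rectangle in the first two coordinates. Cut both axes at the entries of $w$ and at all four endpoints of the rectangle's sides. Mixed differences add over the resulting cells, so it suffices to treat one cell $[x,x']\times[y,y']$.

The two sides of a cell either coincide or have disjoint interiors. In both cases, a set $A$ of $m$ highest arms at the centre of the cell is also such a set at $(x,y)$ and at $(x',y')$. By Lemma 1 and the submodularity of $H_AF$,

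$$\begin{aligned}U(x,y)+U(x',y')&=H_AF(x,y)+H_AF(x',y')\\&\le H_AF(x,y')+H_AF(x',y)\le U(x,y')+U(x',y).\end{aligned}$$

*Property V3 for $1\le m\le n-1$.* Fix $(z,w)$. Let $B$ be a set of $m-1$ highest arms among $2,\dots,n$, and let $B'$ be such a set among $3,\dots,n$. Put

$$G=H_{B'}F,\qquad D=\Delta H_BF(z,w),\qquad D'=\Delta G(0,w).$$

We have $U\ge H_1H_BF$ everywhere, with equality at $(1,z,w)$ by Lemma 1. Comparing left derivatives gives $NU(z,w)\le1+\gamma D$. Similarly, $NU(0,w)\le1+\gamma D'$. It is therefore enough to prove

$$\Delta U(z,w)\ge p_1D+(1-p_1)D'.\tag{6}$$

At $(0,z,w)$, the set $B$ consists of $m-1$ highest arms among all $n$. By Lemma 1,

$$U(1,z,w)=1+H_BF(0,z,w)+p_1D\ \ge\ 1+G(0,z,w)+p_1D.\tag{7}$$

Let $j$ be a highest arm in $\{2,\dots,n\}\setminus B'$. Then $B'\cup\{j\}$ is a set of $m$ highest arms at $(0,z,w)$. By Lemmas 1 and 2,

$$U(0,z,w)=H_jG(0,z,w)\le1+G(0,z,w)-(1-p_1)\Delta_jG(0,z,w).\tag{8}$$

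The function $G$ is symmetric in the coordinates outside $B'$. If $j=2$, this gives $\Delta_jG(0,z,w)=D'$. If $j\ge3$, it gives $\Delta_jG(0,z,w)=\Delta G(0,\tilde w)$, where $\tilde w$ is $w$ with $s_j$ replaced by $z$. In that case $z\le s_j$, so $\Delta G(0,\tilde w)\ge D'$ by submodularity. Subtracting (8) from (7) now yields (6).

*Property V3 for $m=n$.* Here $U$ is affine in $s_1$, so

$$NU=\Delta U=1+\gamma J_{\{2,\dots,n\}}\Delta F .$$

Convexity and (3) give $\Delta F\le NF\le1+\gamma\Delta F$. Thus $(1-\gamma)\Delta F\le1$, and so $(1-\gamma)\Delta U\le1$. Property V3 for $U$ reads

$$p_0\Delta U(z,w)+(1-p_1)\Delta U(0,w)\le1 .$$

It holds because $p_0+1-p_1=1-\gamma$. ■

We now finish the proof of the theorem. The function $V_{T+1}=0$ belongs to $\mathcal V$. If $V_{t+1}\in\mathcal V$, then $\beta\bar P_tV_{t+1}\in\mathcal V$ by Lemma 3. The myopic choice attains the maximum in (2) by Lemma 1, and $V_t\in\mathcal V$ by Lemma 4. ■

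### A. Channels with side information

Consider $n$ independent Markov chains $X_i(t)\in\{0,1\}$ with common transition probabilities $q_{01}\le q_{11}$. At the start of each slot the user sees a signal $Y_i(t)$ from every channel. Given the channel states, the signals are independent, and $Y_i(t)$ has density $g_{X_i(t)}$ with respect to a measure $\mu$. The user then selects $m_t$ channels, learns their states exactly, and earns one unit for each that is in state $1$.

**Corollary 1:** *In this model, for any densities $g_0,g_1$, it is optimal to select the channels with the highest posterior probability of being in state $1$.*

*Proof:* Given the history, the channels remain independent. Their posteriors follow the model of Section II with $p(s)=s$. The move is the map $s\mapsto q_{01}+(q_{11}-q_{01})s$, followed by the Bayes kernel

$$Kf(s)=\int\big(sg_1+(1-s)g_0\big)\,f\Big(\frac{sg_1}{sg_1+(1-s)g_0}\Big)\,d\mu .$$

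The properties of $K$ that we need are classical [16], [17], and we recall the reasons. The kernel preserves means, so $\tau$ is affine and C3 holds. For convex $f$, the integrand is a perspective of $f$ composed with an affine function of $s$. It is therefore convex, which gives C2.

Continuity of $Kf$ follows by dominated convergence. Now let $f$ be nondecreasing and $0<s<1$. The posterior is nondecreasing in the prior $s$ and in the likelihood ratio $g_1/g_0$. That ratio is stochastically larger under $g_1$ than under $g_0$. Raising $s$ thus raises the posterior for each signal and also shifts the signal law upward. This gives C1, and Theorem 1 applies. ■

Taking $g_0=g_1$ recovers the theorems of [8] and [9] for positively correlated channels.

### B. The played arm skips the move

**Theorem 2:** *Suppose that $m_t=1$ for all $t$ and that only the unplayed arms make the move. If every $P_t$ satisfies C1, C2 and*

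$$b\le1,\qquad\gamma\delta\le p_1(1-b),\tag{9}$$

*then the myopic policy is optimal for all $n$, $T$, $\beta$ and initial states.*

Every nondecreasing affine mean satisfies (9), since then $\delta=1-b$, and $\gamma\le p_1$. The theorem of [1] concerns deterministic affine moves with the additional restriction $\beta b(1+\beta\gamma)\le1$.

*Proof:* Let $\mathcal V'$ be defined like $\mathcal V$, but with V3 required only at $z=1$. Assume that $V_{t+1}\in\mathcal V'$, so that $F=\beta V_{t+1}\in\mathcal V'$. Write $P=P_t$. Let $Q_i$ be the value of playing arm $i$ in slot $t$, so that $V_t=\max_iQ_i$.

Fix $w$, let $W$ be the result of moving it, and define

$$f_c(y)=E\,F(c,y,W)\quad(c=0,1),\qquad g=f_1-f_0,\qquad\phi=f_0+p_1g,\qquad\nu=\phi'(1).$$

By V2, $g$ is nonincreasing and $f_1'(1)\le\nu$. By symmetry, $f_1(0)=f_0(1)$. By V3 at $z=1$, we have $\nu\le1+\gamma g(1)$. Moreover,

$$Q_1(x,y,w)=x+Pf_0(y)+p(x)Pg(y)=Q_2(y,x,w).$$

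The difference $Q_1-Q_2$ is antisymmetric in $(x,y)$ and concave in $x$. By (5), its left derivative in $x$ at $(1,1)$ is

$$1+\gamma Pg(1)-(P\phi)'(1)\ge1+\gamma g(1)-b\nu\ge0 .$$

The argument of Lemma 1 shows that a highest arm is optimal in slot $t$. Each $Q_i$ is Lipschitz and satisfies V1 and V2. The first part of the proof of Lemma 4 then shows that $V_t$ does too.

It remains to check V3 at $z=1$. Arm $2$ is optimal at $(1,1,w)$ and at $(0,1,w)$, and arm $1$ is optimal at $(1,0,w)$. Therefore

$$NV_t(1,w)\le b\nu,\qquad NV_t(0,w)\le1+\gamma Pg(0),\qquad\Delta V_t(1,w)=P\phi(1)-P\phi(0).$$

Since $\phi+(1-p_1)g=f_1$, it suffices to show that

$$p_1b\nu\le p_1+\gamma\big(P\phi(1)-Pf_1(0)\big).\tag{10}$$

By (5),

$$P\phi(1)-Pf_1(0)\ge\phi(1)-f_1(0)-\delta\nu=p_1g(1)-\delta\nu .$$

So the right side of (10) is at least $p_1(1+\gamma g(1))-\gamma\delta\nu\ge(p_1-\gamma\delta)\nu$. By (9), this is at least $p_1b\nu$. Hence $V_t\in\mathcal V'$, which completes the induction. ■

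## V. Necessity of the Conditions

We return to the model of Section II. For $0<\varepsilon\le1$, let

$$P^{(\varepsilon)}=(1-\varepsilon)I+\varepsilon P .$$

This is the evolution $P$ run at speed $\varepsilon$: in each slot, each arm moves with probability $\varepsilon$.

**Theorem 3:** *Let $P$ satisfy C1 and C2. The following are equivalent.*

*(a) $P$ satisfies C3.*

*(b) For every $\varepsilon\in(0,1]$, with $P_t=P^{(\varepsilon)}$, the myopic policy is optimal for all $n$, $T$, $\beta$, $(m_t)$ and initial states.*

*If $p_1<1$, they are also equivalent to:*

*(c) Statement (b) holds for $n=2$, $\beta=1$ and $m_t\equiv1$.*

The necessity concerns the whole family of speeds. We do not claim that C3 is necessary at one fixed speed. When $p(s)=s$, condition C3 reads $b\le\tau(1)-\tau(0)$, which forces $\tau$ to be affine. In that case the affine assumption of [1] is exactly what (b) requires of the mean.

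*Proof:* *(a) implies (b).* The kernel $P^{(\varepsilon)}$ satisfies C1 and C2, and its constants $b$ and $\delta$ are $1-\varepsilon+\varepsilon b$ and $\varepsilon\delta$. It therefore satisfies C3, and Theorem 1 applies. Clearly (b) implies (c).

*(b) implies (a).* Suppose C3 fails. Choose $y<x$ such that the slope $\lambda=(\tau(x)-\tau(y))/(x-y)$ satisfies $\lambda+\gamma\delta>1$. Choose an integer $k$ with $k(\lambda+\gamma\delta-1)>\gamma\delta$.

Take two arms in states $x$ and $y$, and let $\beta=1$. Set $m_1=1$, $m_t=0$ for $1<t\le k$, and $m_t=2$ for $k<t\le T$. The only decision is in slot $1$. From slot $k+1$ onward, each arm contributes an affine function of its state, with slope

$$L=\sum_{r=0}^{T-k-1}\big(\gamma(1-\varepsilon\delta)\big)^r .$$

As $T\to\infty$, we have $1/L\to1-\gamma+\varepsilon\gamma\delta$. The mean state after $k$ moves is $\tau_k(s)=s+k\varepsilon(\tau(s)-s)+O(\varepsilon^2)$.

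The gain from playing $x$ rather than $y$, divided by $L(x-y)$, equals

$$\frac1L+\gamma\big(\tau_k(1)-\tau_k(0)\big)-\frac{\tau_k(x)-\tau_k(y)}{x-y}.$$

Its limit as $T\to\infty$ is $\varepsilon[\gamma\delta-k(\lambda+\gamma\delta-1)]+O(\varepsilon^2)$. This is negative for small $\varepsilon$, so (b) fails.

*(c) implies (a) when $p_1<1$.* Suppose C3 fails, and define

$$d(s)=\tau(s)-\tau(0)-s,\qquad\ell(s)=1+\frac{p(s)}{1-p_1}=\frac{1-\gamma+\gamma s}{1-p_1}.$$

Since $\tau$ is convex, $\tau(1)-\tau(y)>(1-\gamma\delta)(1-y)$ for some $y\in(0,1)$. This rearranges to $d(y)\ell(1)<d(1)\ell(y)$. By continuity there is $x\in(y,1)$ with

$$d(y)\ell(x)<d(x)\ell(y).\tag{11}$$

Start two arms at $x$ and $y$. Let $\pi$ be the myopic policy, and let $\pi'$ play $y$ first and act myopically afterwards. Let $D_t$ be the sum of $d$ over the two states just after the jump in slot $t$, and let $\sigma_t=s_1(t)+s_2(t)$.

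A jump from state $s$ changes the sum of the states by $p_0-(1-\gamma)s$ in expectation. The move changes it by $\varepsilon(2\tau(0)+D_t)$ in expectation. The expected total reward $R$ of any policy therefore satisfies

$$(1-\gamma)R=T\big(p_0+2\varepsilon\tau(0)\big)+\sigma_1-E\sigma_{T+1}+\varepsilon\sum_{t=1}^TED_t.\tag{12}$$

From slot $2$ on, the unordered pair of states follows the same Markov chain under $\pi$ and $\pi'$. For $\varepsilon\le1/2$, this chain goes from any pair to $\{0,0\}$ in two slots with probability at least $(1-p_1)^2/16$. The two laws thus approach each other geometrically in total variation, uniformly in $\varepsilon\in[0,1/2]$. By (12),

$$\lim_{T\to\infty}(1-\gamma)(R^\pi-R^{\pi'})=\varepsilon S(\varepsilon),\qquad S(\varepsilon)=\sum_{t\ge1}\big(E^\pi D_t-E^{\pi'}D_t\big).$$

The series converges uniformly and its terms are polynomials in $\varepsilon$, so $S$ is continuous at $0$.

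At $\varepsilon=0$, each policy plays its first arm until that arm jumps to $0$, and then does the same with the other arm. The lengths $L_x$ and $L_y$ of these runs have means $\ell(x)$ and $\ell(y)$. Couple the two policies to have the same run lengths and to agree afterwards.

Over the two runs, $\sum_tD_t$ equals $d(y)L_x+d(1)(L_x+L_y-2)$ under $\pi$. Under $\pi'$ it equals $d(x)L_y+d(1)(L_x+L_y-2)$. Hence $S(0)=d(y)\ell(x)-d(x)\ell(y)$, which is negative by (11). Since $\gamma<1$, the policy $\pi'$ is strictly better for small $\varepsilon>0$ and large $T$. So (c) fails. ■

Finally, monotonicity and an affine mean are not enough by themselves.

**Proposition 1:** *Theorem 1, which allows $P_t$ and $m_t$ to vary with $t$, is false without C2. This is so even if $p(s)=s$ and every move has mean $\tau(s)=s$.*

*Proof:* Take $n=10$, $T=3$, $\beta=1$, $(m_1,m_2,m_3)=(1,2,9)$ and $P_2=P_3=I$. Let $P_1$ fix each $s\le1/2$. Let it send each $s>1/2$ to $\min(2s-\tfrac12,1)$ or to $\max(2s-1,\tfrac12)$, with equal probabilities. This kernel has mean $s$ and satisfies C1 and C3.

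We have $V_3=\sum_is_i-\min_is_i$. By Theorem 1, the myopic choice is optimal in slot $2$.

Start arm $1$ at $3/4$ and the other arms at $y=3/4-\eta$, for small $\eta>0$. If unplayed, arm $1$ moves to $1$ or $1/2$, and any other arm moves to $u=1-2\eta$ or $1/2$. Let $W$ be the states of arms $3,\dots,10$ after the move. Let $Y$ be an independent variable, uniform on $\{u,1/2\}$.

For $c\in\{0,1\}$, the function $V_2(c,\cdot,W)$ is affine on $[u,1]$, because the second arm is played there. Its slope $\nu_c$ is at least $1$. By symmetry, the gain from playing arm $1$ rather than arm $2$ in slot $1$ is

$$\eta\,E\big[\,1+\Delta V_2(Y,W)-y\nu_1-(1-y)\nu_0\,\big].\tag{13}$$

Since $\Delta V_2\le2$, the bracket never exceeds $2$.

With probability $246/256$, the vector $W$ has at least two entries $u$ and at least one entry $1/2$. On this event $\nu_0=2$ and $\nu_1=3/2$. Also $\Delta V_2(Y,W)\to1/2$ as $\eta\to0$. To see this, note that at $\eta=0$ slot $2$ earns $2$ and changes no state. Raising arm $1$ from $0$ to $1$ then adds $1$ to the sum and $1/2$ to the minimum.

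On this event the bracket therefore tends to $\tfrac32-\tfrac98-\tfrac12=-\tfrac18$. The upper limit of the expectation in (13) is at most $(-246/8+20)/256<0$. So the myopic choice is strictly suboptimal for small $\eta$. ■

## VI. Conclusion

For identical reset arms with affine rewards and reset probabilities, optimality of the myopic policy does not depend on unplayed arms moving deterministically or keeping their order. Among stochastically increasing and convex evolutions, optimality at all speeds and for all numbers of plays is decided by the single inequality $b+\gamma\delta\le1$, in which the noise does not appear. In particular, side information of equal quality on all channels never justifies departing from myopic selection among identical, positively correlated two-state channels that are revealed when selected.

We have not determined whether Theorem 2 extends to multiple plays, or whether (9) can be weakened to C3. An exact criterion for non-convex evolution, and an analogue of V3 for multi-dimensional states, are also left open here.
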